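# Existence of optimal hedges for pricing rules extended with risk functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balbás, Balbás and Garrido extended a pricing rule to $L^p$ by minimizing a sublinear risk function, and characterized the optimal hedges by Karush–Kuhn–Tucker conditions. These conditions may have no solution. We study their solvability in markets with free disposal and any number of assets or trading dates. For a nonlinear law invariant risk function on an atomless space, every claim has an optimal hedge in every Fatou closed market without good deals if and only if the random variables dominating an acceptable pay-off form a set that is closed in probability. In that case these markets also admit a discount factor that is strictly positive on the non-null acceptable pay-offs. If $p>1$, Fatou closed just means closed. If $p=1$, closedness is insufficient for every such risk function. As an application, a frictionless market with finitely many dates and assets and integrable prices has no good deals for the Conditional Value at Risk at level $\alpha$ if and only if some equivalent martingale density has essential supremum below $1/\alpha$. Every integrable claim then has an optimal hedge.

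*Keywords:* Incomplete and imperfect market; Risk measure; Optimal hedging; Good deal; Convergence in probability

## 1. Introduction

Coherent risk measures (Artzner et al., 1999) and deviation measures (Rockafellar et al., 2006) give a natural way to price a claim that cannot be replicated. The seller charges the cost of a hedge plus the capital required by the remaining risk, and minimizes the sum. The resulting prices are the good deal bounds of Jaschke and Küchler (2001) and Cherny (2008).

Balbás et al. (2010) studied this problem in an arbitrary conic market in $L^p$. Their Theorem 4 says that the problem is bounded exactly when the sub-gradient of the risk function contains a Stochastic Discount Factor (*SDF*). It also gives dual attainment, absence of a duality gap, and optimality conditions. It does not say that an optimal hedge exists, and their results on the Conditional Value at Risk (*CVaR*) take existence as a hypothesis.

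Existence is well understood when the marketed space has finite dimension. Baes et al. (2020) derive it from the absence of scalable good deals, and Arduca and Munari (2023) obtain strictly consistent discount factors under frictions. Herdegen and Khan (2022) characterize the absence of *CVaR* good deals in one period and leave the dynamic setting open.

In infinite dimension, the results we know of impose compactness or a special objective. Nakano (2004), Rudloff (2007) and Barrieu and El Karoui (2009) optimize over order bounded sets. Černý and Hodges (2002) use boundedly generated acceptance sets, in the spirit of Dieudonné (1966). Černý (2020) treats monotone mean–variance preferences, and Pennanen and Perkkiö (2012) treat integral functionals in discrete time.

This paper adds primal attainment and a strictly positive *SDF* to the theorem of Balbás et al., with no bound on the strategies or on the dimension. Further hypotheses are unavoidable for this. We identify exactly the law invariant risk functions for which it can be done in all suitably closed markets without good deals. The deciding property is a strengthening of lower semi-continuity under almost sure convergence. That semi-continuity is known as the super Fatou property (Chen et al., 2018), and is close to the prudence axiom of Wang and Zitikis (2021), further studied by Amarante and Liebrich (2024) and Gao et al. (2026).

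Section 2 fixes the framework. Section 3 proves the existence result, Theorem 4, which does not need law invariance. Its key point is that one quantile controls the size of an acceptable pay-off.

Section 4 examines the hypotheses when the risk function is nonlinear and law invariant and the space is atomless. Theorem 7 shows that our condition on the risk function is necessary and sufficient. Theorem 8 shows that in $L^1$ our closedness condition on the market cannot be replaced by norm closedness. Proposition 9 shows that, for coherent measures, good deals destroy existence in the presence of an untraded source of risk.

Section 5 applies the criterion to deviations and spectral measures. Section 6 deals with the *CVaR* and extends the theorem of Herdegen and Khan to several periods. Section 7 contains an explicit example, and Section 8 concludes.

## 2. Preliminaries and notations

Let $(\Omega,\mathcal F,\mu)$ be a probability space, $p\in[1,\infty)$ and $1/p+1/q=1$. The space of finite random variables is $L^0$, and $Q_x(s)=\inf\{k;\ \mu(x\le k)\ge s\}$ is the quantile function of $x\in L^0$. Amounts are discounted, so the interest rate is zero.

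As in Balbás et al. (2010), a *risk function* has the form
$$\rho(x)=\max\{-\mathbb E(zx);\ z\in\Delta_\rho\},\qquad x\in L^p,$$
where $\Delta_\rho\subset\{z\in L^q;\ \mathbb E(z)=1\}$ is convex and $\sigma(L^q,L^p)$-compact. It is sublinear, satisfies $\rho(x+k)=\rho(x)-k$, and is Lipschitz with constant $c=\sup_{\Delta_\rho}\|z\|_q$. It is *coherent* if $\Delta_\rho\subset L^q_+$. The cone of *acceptable* pay-offs is
$$A=\{a\in L^p;\ \rho(a)\le0\}.$$
For $0<\alpha<1$, the set $\Delta_\alpha=\{z;\ 0\le z\le1/\alpha,\ \mathbb E(z)=1\}$ generates
$$CVaR_\alpha(x)=-\frac1\alpha\int_0^\alpha Q_x(s)\,ds=\min_{t\in\mathbb R}\Big\{\frac1\alpha\mathbb E\big((t-x)^+\big)-t\Big\},\tag{1}$$
and the minimum is attained at $t=Q_x(\alpha)$ (Föllmer and Schied, 2016).

Let $\pi$ be a sublinear pricing rule on a convex cone $Y\subset L^p$, with $\pi(k)=k$ for all constants. It enters the hedging problem only through $C=\{y\in Y;\ \pi(y)\le0\}$. We always assume free disposal, which holds when $Y$ contains all the super-replicable pay-offs. Accordingly, a *market* will be a convex cone $C\subset L^p$ containing $-L^p_+$. Every closed market with $1\notin C$ comes from a pricing rule, namely $Y=C+\mathbb R$ and $\pi(y)=\min\{k;\ y-k\in C\}$.

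The extended price of $g\in L^p$ is
$$\pi_\rho(g)=\inf\{\rho(y-g);\ y\in C\},\tag{2}$$
and a minimizer is an *optimal hedge* of $g$. The set of *SDF* is
$$D_f=\{z\in\Delta_\rho;\ \mathbb E(zy)\le0\text{ for every }y\in C\}\subset L^q_+.$$
In these terms the result to be improved reads as follows. It is a minimax identity over the compact set $\Delta_\rho$, and holds for every convex cone $C$.

**Theorem 1** (Balbás et al., 2010, Theorem 4). *$\pi_\rho(g)$ is finite for some $g$ if and only if it is finite for all $g$, and if and only if $D_f\ne\emptyset$. In that case $\pi_\rho(g)=\max\{\mathbb E(zg);\ z\in D_f\}$, and $y^*\in C$ and $z^*\in D_f$ are both optimal if and only if*
$$\mathbb E(z^*y^*)=0,\qquad \rho(y^*-g)=-\mathbb E\big(z^*(y^*-g)\big).\tag{3}$$

We need three more notions.

A *good deal* is a non-null $y\in C$ with $y\ge a$ for some $a\in A$. In particular an arbitrage, that is, a non-null element of $C\cap L^p_+$, is a good deal. For coherent $\rho$, absence of good deals means $C\cap A=\{0\}$.

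The market is *Fatou closed* if it contains the almost sure limits of its $L^p$-bounded sequences. Such a market is closed. The converse holds for $p>1$, since those sequences then converge weakly.

The risk function is *$L^0$-closed* if $A+L^0_+$ is closed in probability. Equivalently,
$$a_n\in A,\ \ w\in L^0,\ \ \limsup a_n\le w\quad\Longrightarrow\quad w\ge a\text{ for some }a\in A.\tag{4}$$
For one implication note that $a_n\vee w\to w$. For the other, pass to an almost surely convergent subsequence.

Two classical results will be used.

**(T1)** For every sequence $(x_n)\subset L^0_+$ there are convex combinations of $x_n,x_{n+1},\dots$ converging almost surely in $[0,\infty]$ (Delbaen and Schachermayer, 1994, Lemma A1.1).

**(T2)** If a closed convex cone in $L^p$ contains $-L^p_+$ and meets $L^p_+$ only at $0$, then some almost surely positive $z\in L^q$ satisfies $\mathbb E(zx)\le0$ on that cone (Kreps–Yan theorem; see Delbaen and Schachermayer, 2006, Section 5.2).

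## 3. Optimal hedging: existence of solutions and strictly positive discount factors

The following hypothesis is in force throughout this section.

**Assumption 1.** $\rho$ is $L^0$-closed, and $\rho\ge CVaR_\beta$ for some $\beta\in(0,1)$.

We will see that for law invariant risk functions on an atomless space the second requirement follows from the first. Our first step is an estimate that does not involve the market.

**Lemma 2.** *There exist $\gamma\in(\beta,1)$ and $K>0$ such that, with $t(a)=Q_a(\gamma)$, every $a\in A$ satisfies*
$$t(a)\ge0,\qquad \mathbb E\big(a\wedge t(a)\big)\ge(1-\gamma)t(a),\qquad\|a^-\|_p\le K\,t(a).$$

**Proof.** Let $a\in A$, $\gamma\in[\beta,1)$ and $t=Q_a(\gamma)$. Since $CVaR_\gamma(a)\le CVaR_\beta(a)\le0$, (1) gives $\mathbb E((t-a)^+)\le\gamma t$. This yields the first two inequalities, and also
$$\mathbb E(a^-)\le\gamma\,Q_a(\gamma).\tag{5}$$

Suppose that the third inequality fails for all $\gamma$ and $K$. By (5), a pay-off violating it has a positive $\gamma$-quantile, so it can be rescaled. Start with $s_0=0$ and $\eta_0=1$. At step $n$ choose $\gamma_n\in(\beta,1)$ with $1-\gamma_n\le2^{-n}\min_{j<n}\eta_j$, and then $a_n\in A$ with
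$$Q_{a_n}(\gamma_n)=2^{-n},\qquad\|a_n^-\|_p>n+1+\|s_{n-1}\|_p.$$
Then $s_n=s_{n-1}+a_n\in A$ satisfies $\|s_n^-\|_p>n+1$. Choose $\eta_n>0$ such that $\|s_n^-1_{\Omega\setminus B}\|_p>n+1$ whenever $\mu(B)\le\eta_n$.

The event $B_n=\{a_n>2^{-n}\}$ has probability at most $1-\gamma_n$. Thus $\sum a_n^+<\infty$ almost surely by the Borel–Cantelli lemma, while $\sum a_n^-<\infty$ by (5). Hence $s_n$ converges almost surely to some $s\in L^0$, and (4) gives $s^-\in L^p$.

On the other hand, $s\le s_n+1$ outside $\bigcup_{j>n}B_j$, an event of probability at most $\eta_n$. Therefore $\|s^-\|_p\ge n$ for every $n$, a contradiction. □

**Lemma 3.** *Suppose that $C$ is Fatou closed and has no good deals. Then:*

*(a) There exists $M>0$ such that $t(y+h)\le M\|h\|_p$ whenever $y\in C$, $h\in L^p$ and $y+h\in A$.*

*(b) $C-A$ is closed in $L^p$.*

**Proof.** Consider first any $y_n\in C$ and $h_n\to h$ in $L^p$ such that $a_n=y_n+h_n\in A$ and $t(a_n)$ is bounded. By Lemma 2, $(a_n^-)$ is bounded in $L^p$. Apply (T1) to the positive parts, then to the corresponding combinations of the negative parts, and pass to a subsequence. We obtain convex combinations $\tilde a_n=\tilde y_n+\tilde h_n$, with common weights, such that $\tilde h_n\to h$ and $\tilde a_n\to w$ almost surely. Here $w$ takes values in $(-\infty,\infty]$, and $w^-\in L^p$ by Fatou's lemma. Moreover,
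$$x\in L^p,\ x\le w\quad\Longrightarrow\quad x-h\in C,\tag{6}$$
because $\tilde y_n\wedge(x-h)$ lies in $C$, is bounded in $L^p$, and tends to $x-h$ almost surely.

Let $G=\{w=\infty\}$. Taking $x=m1_G-w^-$ in (6), dividing by $m$ and letting $m\to\infty$, we get $1_G\in C$. There is no arbitrage, so $\mu(G)=0$. Now (4) provides $a\in A$ with $a\le w$.

(a) If there is no such $M$, rescaling gives sequences as above with $t(a_n)=1$ and $h=0$. The pay-off $x=a\vee(w\wedge1)$ is in $L^p$ and satisfies $a\le x\le w$, so $x\in C$. By Fatou's lemma, concavity and Lemma 2,
$$\mathbb E(x)\ge\mathbb E(w\wedge1)\ge\limsup\mathbb E(\tilde a_n\wedge1)\ge1-\gamma>0.$$
Thus $x$ is a good deal, a contradiction.

(b) Let $g_n=y_n-a_n\to g$, with $y_n\in C$ and $a_n\in A$, and put $h_n=-g_n$. By (a), $t(a_n)$ is bounded. Taking $x=a$ in (6) gives $a+g\in C$, so $g\in C-A$. □

We can now state the strengthened form of Theorem 1.

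**Theorem 4.** *Let $\rho$ satisfy Assumption 1 and let $C$ be Fatou closed. The following are equivalent:*

*(a) There are no good deals.*

*(b) There exists $z\in D_f$ such that $\mathbb E(zb)>0$ for every non-null $b\in A+L^p_+$. In particular, $z>0$ almost surely.*

*(c) There is no arbitrage and, for every $g\in L^p$, the set of optimal hedges is non-empty and bounded in probability.*

*If they hold, then (3) has a solution $(y^*,z^*)\in C\times D_f$ for every $g$. All optimal hedges satisfy $\|(y^*)^-\|_p\le K'\|g\|_p$, with $K'$ independent of $g$. The element $z$ in (b) can be taken in $(1-\varepsilon)\Delta_\rho+\varepsilon\Delta_\gamma$ for some $\varepsilon\in(0,1)$ and $\gamma\in(\beta,1)$.*

**Proof.** (a)⇒(b). If $y\in C$ then $\rho(y)\ge0$ and $y+\rho(y)\in A$. By Lemma 3,
$$-CVaR_\gamma(y)\le Q_y(\gamma)\le t\big(y+\rho(y)\big)\le M\rho(y).$$
With $\delta=1/(M+1)$, the risk function $(1-\delta)\rho+\delta\,CVaR_\gamma$ is therefore non-negative on $C$. Theorem 1 provides $z_1\in(1-\delta)\Delta_\rho+\delta\Delta_\gamma$ with $\mathbb E(z_1y)\le0$ on $C$. Since $\Delta_\gamma\subset\Delta_\beta\subset\Delta_\rho$, we have $z_1\in D_f$.

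For $a\in A$, the inequality $\int_0^\beta Q_a\ge0$ and (5) give
$$-CVaR_\gamma(a)\ge\frac{\gamma-\beta}{\gamma}Q_a(\beta)\ge\frac{\gamma-\beta}{\gamma\beta}\,\mathbb E(a^-).\tag{7}$$
Consequently every $b\in A+L^p_+$ satisfies $\mathbb E(z_1b)\ge0$, strictly unless $b\ge0$.

The cone $C-A$ is closed and contains $-L^p_+$. If $y-a\ge0$ with $y\in C$ and $a\in A$, then $y=0$ by (a). Hence $a\le0$, and $a=0$ because $\mathbb E(a)\ge-CVaR_\beta(a)\ge0$. By (T2) there is $z_2>0$ with $\mathbb E(z_2)=1$ that is non-positive on $C$ and non-negative on $A$. Applying the latter property to $x+\rho(x)$ for all $x\in L^p$ shows that $z_2\in\Delta_\rho$. Then $z=(z_1+z_2)/2$ satisfies (b), and has the announced form with $\varepsilon=\delta/2$.

(b)⇒(a). A good deal $y$ would satisfy $0<\mathbb E(zy)\le0$.

(a)⇒(c). By (b) and Theorem 1, $|\pi_\rho(g)|\le c\|g\|_p$. For every $y\in C$ we have $g-\rho(y-g)\in C-A$. This cone is closed, so $g-\pi_\rho(g)=y^*-a$ for some $y^*\in C$ and $a\in A$. Thus $\rho(y^*-g)\le\pi_\rho(g)$ and $y^*$ is optimal. Theorem 1 now gives a solution of (3).

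For any optimal $y^*$, Lemmas 2 and 3 with $h=\pi_\rho(g)-g$ yield
$$\|(y^*)^-\|_p\le(KM+1)(1+c)\|g\|_p.$$
With $z>0$ as in (b) we have $\mathbb E(z|y^*|)\le2\,\mathbb E(z(y^*)^-)$, which gives boundedness in probability.

(c)⇒(a). Since $\pi_\rho(0)$ is finite, it is $0$, and the optimal hedges of $g=0$ form the cone $C\cap A$. Being bounded, this cone is $\{0\}$. If $y\in C$ and $y\ge a\in A$, then $a\in C\cap A$. So $y\ge0$, and $y=0$. □

**Remark 1.** Under these conditions $\pi_\rho(g)>0$ for every non-null $g\ge0$. The strictly positive *SDF* assumed in Corollary 10 of Balbás et al. (2010) is thus obtained as a conclusion.

## 4. Law invariant risk functions: necessity of the hypotheses

In this section Assumption 1 is replaced by the following one.

**Assumption 2.** $\mu$ is atomless, $\rho(x)$ depends only on the law of $x$, and $\rho\ne-\mathbb E$.

We use some standard consequences (Föllmer and Schied, 2016; Rüschendorf, 2013; Bellini et al., 2021).

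**(L1)** $\rho(\mathbb E(x|\mathcal G))\le\rho(x)$ for every $\sigma$-algebra $\mathcal G\subset\mathcal F$. The set $\Delta_\rho$ is law invariant and stable under conditional expectations. In particular $1\in\Delta_\rho$.

**(L2)** Every $x$ equals $Q_x(U)$ for some uniform $U$. For $x\in L^p$ and $z\in L^q$, the minimum of $\mathbb E(z'x)$ over all $z'$ distributed as $z$ is $\int_0^1Q_z(1-s)Q_x(s)\,ds$. Every minimizer is countermonotonic with $x$, that is, $(z'(\omega)-z'(\omega'))(x(\omega)-x(\omega'))\le0$ for almost all pairs. Hence any $z\in\Delta_\rho$ with $\rho(x)=-\mathbb E(zx)$ is countermonotonic with $x$.

**(L3)** $\rho(x)>-\mathbb E(x)$ for non-constant $x$. This follows from (L2), since $\Delta_\rho$ has a non-constant element.

Say that $\rho$ has the *hedging property* if every $g\in L^p$ has an optimal hedge in every Fatou closed market without good deals. We want to show that this forces $L^0$-closedness, and we begin with coherent $\rho$.

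A coherent $\rho$ extends to $\bar L=\{x\in L^0;\ x^-\in L^p\}$ by
$$\rho(x)=\max\{-\mathbb E(zx);\ z\in\Delta_\rho\}\in[-\infty,\infty).$$
The maximum exists because $z\mapsto-\mathbb E(zx)$ is a decreasing limit of continuous functions, hence upper semi-continuous. Compactness of $\Delta_\rho$ also gives
$$x_n\uparrow x\text{ in }\bar L\quad\Longrightarrow\quad\rho(x_n)\downarrow\rho(x).\tag{8}$$
In particular the extension is law invariant.

The next lemma builds a market out of a convergent sequence. An independent noise is attached to each term, which removes the good deals and also serves as the claim to be hedged.

**Lemma 5.** *Let $\rho$ be coherent and have the hedging property. Let $x_n\in\bar L$ converge almost surely to $x\in L^0$. Suppose that there are $z_0\in\Delta_\rho$, $m\in\mathbb R$ and $u\in L^0_+$ such that*
$$\rho(x_n)\to m,\qquad-\mathbb E(z_0x_n)\to m,\qquad x_n\ge-u,\qquad\mathbb E(z_0u)<\infty.$$
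*Then there exists $a\in L^p$ with $a\le x$ and $\rho(a)\le m$.*

**Proof.** Adding a constant and dropping finitely many terms, we may assume that $m=0$ and that every $\mathbb E(z_0x_n)$ is finite.

We may also replace all the data by a copy with the same joint law. Indeed, if $a'$ works for the copy $x'$ and $\mathbb E(a'|x')=\psi(x')$, then $\psi(x)$ works for $x$ by (L1). As $\mu$ is atomless, we can therefore assume that the data are measurable for a $\sigma$-algebra $\mathcal G$, and that there is a symmetric sign $\xi=\pm1$ independent of $\mathcal G$.

Put $k_n=x_n-|\mathbb E(z_0x_n)|-1/n$ and $k_\infty=x$. Then $k_n\to k_\infty$ almost surely and, using Fatou's lemma for the second inequality,
$$\mathbb E(z_0k_n)<0\quad(n<\infty),\qquad\mathbb E(z_0k_\infty)\le0.\tag{9}$$
Let $\Lambda$ be the weakly compact set of probabilities on $\mathbb N\cup\{\infty\}$, and put $k_\lambda=\sum_{n\le\infty}\lambda_nk_n$. For almost every $\omega$, the value $k_\lambda(\omega)$ is continuous in $\lambda$. By Tonelli's theorem, $\mathbb E(z_0k_\lambda)=\sum\lambda_n\mathbb E(z_0k_n)\le0$.

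Choose $R$ so large that $H=\{\sup_n|k_n|\le R\}$ has positive probability and, unless $z_0=1$, $z_0$ is not constant on $H$. Let $f=(R+1)\xi$. On $H$, every $f+k_\lambda$ is non-zero and has the sign of $\xi$. Consider the market
$$C=\{y\in L^p;\ y\le s(f+k_\lambda)\text{ for some }s\ge0,\ \lambda\in\Lambda\}.$$

*The market is Fatou closed.* Let $y_j\le s_j(f+k_{\lambda^j})$ converge almost surely to $y\in L^p$. Along a subsequence, $\lambda^j\to\lambda$ and $s_j\to s\in[0,\infty]$. If $s=\infty$ then $f+k_\lambda\ge0$, which fails on $H\cap\{\xi=-1\}$. So $s<\infty$ and $y\le s(f+k_\lambda)$.

*There are no good deals.* Let $a\in A$ with $a\le s(f+k_\lambda)$. If $s=0$ then $a=0$, since $\mathbb E(a)\ge0$. If $s>0$ then
$$0\le-\rho(a)\le\mathbb E(z_0a)\le s\,\mathbb E(z_0k_\lambda)\le0.$$
Hence $\rho(a)=-\mathbb E(z_0a)$, and $a=s(f+k_\lambda)$ on $\{z_0>0\}$. If $z_0=1$, this contradicts (L3). Otherwise there is $r\ge0$ such that $H\cap\{z_0>r,\ \xi=1\}$ and $H\cap\{z_0\le r,\ \xi=-1\}$ both have positive probability. We have $a>0$ on the first event and $a<0$ on the second, which contradicts (L2).

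*Hedging $f$.* Since $f+(k_n\wedge j)\in C$ for all $j$, (8) gives $\pi_\rho(f)\le\rho(k_n)\to0$. An optimal hedge $y\le s(f+k_\lambda)$ therefore satisfies $y-f\in A$. If $s=0$ then $\rho(-f)\le0$, against (L3). So $s>0$, and $a=\mathbb E(y-f|\mathcal G)/s$ is acceptable and satisfies $a\le k_\lambda$. Then $0\le\mathbb E(z_0a)\le\mathbb E(z_0k_\lambda)$, and (9) forces $\lambda_\infty=1$. Thus $a\le x$. □

**Lemma 6.** *Let $\rho$ be coherent and have the hedging property, and let $x\in\bar L$. Then $\rho(x)$ is finite, there exists $a\in L^p$ with $a\le x$ and $\rho(a)=\rho(x)$, and*
$$\rho(x)=\sup\{-\mathbb E(zx);\ z\in\Delta_\rho,\ \mu(z=0)>0\}.\tag{10}$$

**Proof.** Suppose first that $\rho(x)$ is finite, and let $z_0$ attain it. Lemma 5 with a constant sequence gives $a\le x$ with $\rho(a)\le\rho(x)$. Since
$$\rho(x)=-\mathbb E(z_0x)\le-\mathbb E(z_0a)\le\rho(a),$$
equality holds throughout and $z_0$ vanishes on $\{a<x\}$. If $x\notin L^p$, this event has positive probability, and (10) follows.

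We will prove the following claim: *for $x\in L^p$ and $\eta>0$ there is $w\in L^0_+\setminus L^p$ with $\rho(x+w)\ge\rho(x)-\eta$.*

This suffices. A maximizer $z$ for $x+w$ then has $\mu(z=0)>0$ and $-\mathbb E(zx)\ge\rho(x)-\eta$, so (10) holds on $L^p$. Furthermore, any $x=Q_x(U)\in\bar L$ is bounded above on $\{Q_z(1-U)>0\}$, and $Q_z(1-U)\in\Delta_\rho$. So $\rho$ is finite on $\bar L$.

If $p>1$, let $z_0$ attain $\rho(x)$. Any $w\in L^1_+\setminus L^p$ supported on $\{z_0\le1\}$ with $\mathbb E(w)\le\eta$ proves the claim.

Now let $p=1$. Write $x=Q_x(U)$, put $v_n=n1_{\{U>1-1/n\}}$, and let $Z$ be the compact set of elements of $\Delta_\rho$ that are non-increasing functions of $U$. By (L2), $Z$ suffices to compute $\rho$ on non-decreasing functions of $U$. On $Z$, the continuous functions $e_n(z)=\mathbb E(zv_n)\in[0,1]$ decrease to a limit $e(z)$. Put
$$\Phi_0(z)=-\mathbb E(zx)-e(z),\qquad m_0=\sup_Z\Phi_0=\lim_n\rho(x+v_n).$$
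We show that $m_0\ge\rho(x)$. The supremum need not be attained, so we perturb $\Phi_0$ in the manner of Borwein and Preiss (1987).

Fix $\theta\in(0,1)$ and let $\theta_j=2^{-j}\theta$. Given $\Phi_{j-1}$ with supremum $m_{j-1}$, choose first $z_j\in Z$ and then $n_j$ so that
$$\Phi_j=\Phi_{j-1}-\theta_j(e_{n_j}-e)\quad\text{satisfies}\quad\Phi_j(z_j)>m_{j-1}-\theta_j^2.$$
Then $m_j>m_{j-1}-\theta_j^2$. For $i\ge j$ it follows that
$$m_{j-1}-2\theta_j^2\le\Phi_i(z_i)\le\Phi_j(z_i)\le m_{j-1}-\theta_j(e_{n_j}-e)(z_i),$$
so $(e_{n_j}-e)(z_i)\le2\theta_j$.

The functions $\Phi_j$ decrease uniformly to
$$\Phi(z)=-\mathbb E(zx')-(1-\theta)e(z),\qquad\text{where }x'=x+\sum_j\theta_jv_{n_j}.$$
Thus $\Phi(z_i)\to m=\sup_Z\Phi\le m_0$. A cluster point $\bar z$ of $(z_i)$ satisfies, for every $j$,
$$\Phi(\bar z)\ge-\mathbb E(\bar zx')-(1-\theta)e_{n_j}(\bar z)\ge m-2\theta_j.$$
Hence $\Phi(\bar z)=m$.

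The pay-offs $x_n=x'+(1-\theta)v_n\ge x$ tend to $x'$ almost surely, and $m\ge\rho(x_n)\ge-\mathbb E(\bar zx_n)\to m$. Lemma 5 gives $\rho(x')\le m$. Since $e_n\le1$, we also have $\rho(x')\ge\rho(x)-\theta$. Letting $\theta\to0$ proves that $m_0\ge\rho(x)$.

Applying this repeatedly, we find $w_j\ge0$ with $\mathbb E(w_j)=1$ and $\mu(w_j>0)\le2^{-j}$, such that $\rho(x+w_1+\dots+w_j)>\rho(x)-\eta$ for every $j$. The sum $w=\sum w_j$ is finite almost surely and is not integrable. The claim follows from (8). □

To reach non-coherent risk functions we use the monotone hull (Filipović and Kupper, 2007),
$$\hat\rho(x)=\inf\{\rho(x-u);\ u\in L^p_+\}.\tag{11}$$
Theorem 1 for the market $-L^p_+$ shows that $\hat\rho$ is the coherent risk function generated by $\Delta_\rho\cap L^q_+$. This set is law invariant. It also has a non-constant element: condition a non-constant element of $\Delta_\rho$ on a suitable two-set partition, and mix the result with $1$. So $\hat\rho$ satisfies Assumption 2.

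By free disposal, $\rho$ and $\hat\rho\le\rho$ give the same value in (2). Therefore, in every market:

**(H)** Good deals for $\rho$ are good deals for $\hat\rho$, and optimal hedges for $\rho$ are optimal hedges for $\hat\rho$.

**Theorem 7.** *Under Assumption 2 the following are equivalent:*

*(a) $\rho$ is $L^0$-closed.*

*(b) $\rho$ satisfies Assumption 1.*

*(c) Every $g\in L^p$ has an optimal hedge in every Fatou closed market without good deals.*

*If $p>1$, "Fatou closed" may be replaced by "closed".*

**Proof.** (a)⇒(b). Suppose that $\rho\ge CVaR_\beta$ fails for every $\beta$. Given $\beta$, there is then $a\in A$ with $CVaR_\beta(a)>0$. So $a$ has negative mean on some event $B$ with $\mu(B)=\beta$. Conditioning on $\{B,\Omega\setminus B\}$ and rescaling, we get an element of $A$ equal to $-1$ on $B$. As $\beta\to1$ these elements tend to $-1$ in probability. Thus $-1$ dominates an acceptable pay-off, which is impossible because acceptable pay-offs have non-negative mean.

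(b)⇒(c). This is contained in Theorem 4.

(c)⇒(a). Assume first that $\rho$ is coherent. Let $a_n$ and $w$ be as in (4), and put $w_N=w\vee(-N)$.

Take $z\in\Delta_\rho$ with $\varepsilon=\mu(z=0)>0$. The function $\varphi(s)=Q_z(1-s)$ vanishes on $(1-\varepsilon,1)$. The quantile functions of $b_n=a_n\vee w_N$ converge almost everywhere to $Q_{w_N}$, and are uniformly bounded on $(0,1-\varepsilon)$. The lower bound in (L2) extends to $w_N$ by monotone convergence, so
$$\mathbb E(zw_N)\ge\int_0^1\varphi\,Q_{w_N}=\lim_n\int_0^1\varphi\,Q_{b_n}\ge\limsup_n\int_0^1\varphi\,Q_{a_n}\ge0.$$
By (10), $\rho(w_N)\le0$ for every $N$.

Suppose that $w^-\notin L^p$. Choose $N_j$ with $\|w^-\wedge N_j\|_p\ge j2^j$. Let $u=\sum_{j\ge1}2^{-j}(w^-\wedge N_j)$, with partial sums $u_n$. Then $u\le w^-$ and $u\notin L^p$. The function
$$\Psi(z)=-\sum_{j\ge1}2^{-j}\,\mathbb E(zw_{N_j})$$
is a series of non-positive upper semi-continuous functions on $\Delta_\rho$. It therefore attains its maximum $m$ at some $z_0$, and $0\ge m\ge\rho(w^+)>-\infty$.

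It follows that $\mathbb E(z_0w^+)<\infty$ and $\mathbb E(z_0u)=m+\mathbb E(z_0w^+)<\infty$. For $x_n=w^+-u_n$ we have $-\mathbb E(zx_n)\le\Psi(z)\le m$ for all $z$, and $-\mathbb E(z_0x_n)\to m$. By Lemma 5, $w^+-u$ dominates an element of $L^p$. Its negative part is $u$, so $u\in L^p$, a contradiction.

Hence $w\in\bar L$ and $\rho(w)\le\rho(w_N)+c\|w-w_N\|_p$ for every $N$. Thus $\rho(w)\le0$, and Lemma 6 gives (4).

For general $\rho$, (H) shows that $\hat\rho$ inherits (c), so $\hat\rho$ is $L^0$-closed. The market $-L^p_+$ is Fatou closed and has no good deals, so (c) implies that the infimum in (11) is attained. The acceptance cone of $\hat\rho$ is therefore $A+L^p_+$, and $A+L^0_+$ is closed in probability. □

The last sentence of Theorem 7 has no analogue in $L^1$.

**Theorem 8.** *Let $p=1$. For every $\rho$ satisfying Assumption 2 there is a closed market without good deals in which some bounded claim has no optimal hedge.*

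**Proof.** By (H) we may take $\rho$ coherent. Let $\mathcal G$ be generated by a uniform variable independent of a symmetric sign $\xi$. The set
$$V=\{v\in L^1_+(\mathcal G);\ \rho(-v)\le1\}$$
is convex, closed and bounded. It contains every $v\in L^1_+(\mathcal G)$ with $\mathbb E(v)\le1/c$, so it is not weakly compact. By the theorem of James (1964), some continuous linear functional $\ell$ fails to attain its supremum on $V$. Since $0\in V$, we may normalize this supremum to $1$. By homogeneity, $\ell(v)\le\rho(-v)$ on $V$.

Put $k(v)=2\ell(v)-1-v\le1$. Then $\rho(k(v))=\rho(-v)+1-2\ell(v)$, so
$$0<1-\ell(v)\le\rho(k(v))\le2(1-\ell(v)),\qquad v\in V.\tag{12}$$
Using (L3), choose $f=R\xi$ with $R>0$ and $\rho(f)\ge2$. Define
$$C=\{y\in L^1;\ y\le s(f+k(v))\text{ for some }s\ge0,\ v\in V\}.$$
Such a $y$ satisfies $\rho(y)\ge s\rho(f+1)\ge s$. An acceptable $y\in C$ thus has $s=0$, so $y\le0$ and hence $y=0$. There are no good deals.

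Let $y_j\le s_j(f+k(v_j))$ converge to $y$ in $L^1$. Since $s_j\le\rho(y_j)$, we may assume that $s_j\to s<\infty$. If $s=0$ then $y\le0$. If $s>0$, the bounds $0\le v_j\le R+1-y_j/s_j$ make $(v_j)$ uniformly integrable. A subsequence then converges weakly to some $v\in V$, and $y\le s(f+k(v))$. Hence $C$ is closed.

By (12), $\pi_\rho(f)\le0$. Suppose that $y\le s(f+k(v))$ and $\rho(y-f)\le0$. Then $s>0$ by (L3), and conditioning on $\mathcal G$ gives $\rho(k(v))\le0$. This contradicts (12), so $f$ has no optimal hedge. □

Finally, absence of good deals cannot be weakened to the condition $D_f\ne\emptyset$ of Theorem 1. In the next statement $\mathcal G$ represents the traded risks.

**Proposition 9.** *Let $\rho$ be coherent and satisfy Assumption 2. Let $\mathcal G$ be a $\sigma$-algebra such that each $y\in C$ is dominated by a $\mathcal G$-measurable $k\in L^0$ whose minorants in $L^p$ all belong to $C$. Let $g\in L^p$ be independent of $\mathcal G$ and unbounded from above and from below. If there is a good deal, then $g$ has no optimal hedge.*

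**Proof.** Otherwise (3) has a solution $(y^*,z^*)$. Let $y_0$ be a good deal and put $y_1=\mathbb E(y_0|\mathcal G)$. Then $y_1\in C\cap A$, and $\mathbb E(y_1)=\mathbb E(y_0)>0$ by (L3). Since $z^*\in D_f$, we get $\rho(y_1)=-\mathbb E(z^*y_1)=0$.

It follows that $H_1=\{y_1\le0\}$ and $H_2=\{y_1>0\}$ both have positive probability. By (L2) there is $r$ with $z^*\ge r$ on $H_1$ and $z^*\le r$ on $H_2$.

Let $k\ge y^*$ be as in the statement. Since $y^*+((k-y^*)\wedge1)\in C$ and $\mathbb E(z^*y^*)=0$, we have $y^*=k$ on $\{z^*>0\}$. Moreover, $z^*$ is countermonotonic with $y^*-g$.

By independence, $y^*-g\le k-g$ is unbounded from below on $H_2$. This forces $z^*\le r$ almost surely, so $r\ge1$. Therefore $y^*-g=k-g$ on $H_1$, where it is unbounded from above. This forces $z^*\ge r$ almost surely. Hence $z^*=1$, contradicting $\mathbb E(z^*y_1)=0<\mathbb E(y_1)$. □

## 5. Dealing with deviations and spectral measures

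Condition (4) is easy to test. We start with the $p$-deviation and with the higher moment measures of Krokhmal (2007), which reduce to the *CVaR* when $p=1$.

**Proposition 10.** *Assumption 1 holds, on any probability space, for:*

*(a) $\rho(x)=\kappa\|x-\mathbb E(x)\|_p-\mathbb E(x)$, where $p>1$ and $\kappa>0$.*

*(b) $\rho(x)=\min_t\{\|(t-x)^+\|_p/\alpha-t\}$, where $p\ge1$ and $0<\alpha<1$.*

**Proof.** Let $a_n$ and $w$ be as in (4).

(a) We have $\|a_n\|_p\le(1+1/\kappa)\mathbb E(a_n)$. If the means are bounded along a subsequence, reflexivity and Mazur's lemma give convex combinations of the tails converging, in $L^p$ and almost surely, to some $a\in A$ with $a\le w$. Otherwise the same argument applied to $a_n/\mathbb E(a_n)$ gives $a\le0$ with mean $1$, which is absurd.

For $\beta\ge1/2$ and $z\in\Delta_\beta$ we have $\|z-1\|_q^q\le\mathbb E|z-1|\le2(1/\beta-1)$. By Hölder's inequality, $\rho\ge CVaR_\beta$ when $\beta$ is close to $1$.

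(b) By (1), $\rho\ge CVaR_\alpha$. Choose $t_n\ge0$ with $\|(t_n-a_n)^+\|_p\le\alpha t_n$. If $(t_n)$ were unbounded, dividing by $t_n$ and using Fatou's lemma would give $1\le\alpha$. So a subsequence tends to some $t$, and Fatou's lemma gives $\|(t-w)^+\|_p\le\alpha t$. Hence $w\wedge t\in A$. □

In case (a), existence of optimal hedges also follows from the classical weak compactness argument. Several other usual risk functions fail the test.

**Proposition 11.** *Let $\mu$ be atomless.*

*(a) The semi-deviation risk function $\rho(x)=\|(x-\mathbb E(x))^-\|_p-\mathbb E(x)$ lacks the hedging property.*

*(b) Let $\rho(x)=-\int_0^1\varphi\,Q_x$, where $\varphi\in L^q(0,1)$ is a non-constant, non-increasing probability density. Then $\rho$ has the hedging property if and only if $p=1$ and $\varphi$ vanishes near $1$.*

**Proof.** By Theorem 7 we must decide whether Assumption 1 holds. Let $B$ be an event of small probability $\varepsilon>0$. Assumption 1 implies $\rho(1_B)\ge CVaR_\beta(1_B)=0$. This fails in (a), where $\rho(1_B)=\varepsilon((1-\varepsilon)^{1/p}-1)$. It also fails in (b) if $\varphi>0$ on $(0,1)$.

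In (b) with $p>1$, put $r=\int_0^\varepsilon\varphi$. Hölder's inequality gives $r=o(\varepsilon^{1/p})$. The acceptable pay-off $a=r-1_B$ has $t(a)\le r$ and $\|a^-\|_p=(1-r)\varepsilon^{1/p}$, which is incompatible with Lemma 2.

Finally, let $p=1$ and $\varphi=0$ on $(\beta,1)$, and take $a_n$ and $w$ as in (4). The quantile functions of $a_n\vee w$ converge almost everywhere to $Q_w$ and are uniformly bounded above on $(0,\beta)$. Fatou's lemma gives $\int_0^1\varphi\,Q_w\ge0$. Hence $w^-\in L^1$ and $w\wedge Q_w(\beta)\in A$. □

**Remark 2.** The Dual Power Transform and the Wang measure, both mentioned by Balbás et al. (2010), have $\varphi>0$. Each therefore admits a Fatou closed market without good deals in which (3) is unsolvable for some claim. This does not exclude existence in particular markets.

## 6. Using the Conditional Value at Risk

For the *CVaR*, condition (b) of Theorem 4 becomes a bound on the density.

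**Theorem 12.** *Let $p=1$ and $\rho=CVaR_\alpha$, and let $C$ be Fatou closed. There are no good deals if and only if some $z\in D_f$ satisfies $z>0$ almost surely and $\|z\|_\infty<1/\alpha$. In that case every $g\in L^1$ has an optimal hedge.*

**Proof.** Assumption 1 holds with $\beta=\alpha$. If there are no good deals, Theorem 4 gives the optimal hedges, and also a positive $z\in D_f$ with $z\le(1-\varepsilon)/\alpha+\varepsilon/\gamma<1/\alpha$.

Conversely, such a $z$ lies in $\Delta_\gamma$ for some $\gamma\in(\alpha,1)$. Inequality (7) holds for every such $\gamma$. Together with $z>0$, it gives $\mathbb E(za)>0$ for every non-null $a\in A$. Hence $C\cap A=\{0\}$. This direction does not use closedness. □

In frictionless discrete time no closedness has to be assumed. Let $(S_t)_{t=0}^T$ be an integrable $\mathbb R^d$-valued process adapted to $(\mathcal F_t)$, with $\mathcal F_0$ trivial. Let $\mathcal K\subset L^0$ be the space of gains $\sum_{t=1}^T\vartheta_t\cdot(S_t-S_{t-1})$ of arbitrary predictable strategies. The integral in (1) defines $CVaR_\alpha$ on $L^0$, with values in $(-\infty,\infty]$.

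**Corollary 13.** *The following are equivalent:*

*(a) $CVaR_\alpha(k)>0$ for every non-null $k\in\mathcal K$.*

*(b) $S$ has an equivalent martingale measure whose density satisfies $\|z\|_\infty<1/\alpha$.*

*They imply:*

*(c) For every $g\in L^1$, the function $k\mapsto CVaR_\alpha(k-g)$ attains a minimum on $\mathcal K$.*

*If there is a continuously distributed random variable independent of $\mathcal F_{T-1}\vee\sigma(S_T)$, then (c) also implies (a).*

**Proof.** Let $C=(\mathcal K-L^0_+)\cap L^1$. If $k\in\mathcal K$ and $CVaR_\alpha(k-g)$ is finite, then for large $m$ the pay-off $y=k\wedge(g+m)$ belongs to $C$, and $y-g$ has the same risk as $k-g$. Together with monotonicity, this shows that (a) means absence of good deals in $C$, and that (c) means existence of optimal hedges in $C$.

Under (a) there is no arbitrage, so $\mathcal K-L^0_+$ is closed in probability (Delbaen and Schachermayer, 2006, Theorem 6.9.2). Theorem 12 gives (c) and a density $z$. It is a martingale density because $\pm1_B(S^i_t-S^i_{t-1})\in C$ for $B\in\mathcal F_{t-1}$. This proves (b).

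Under a martingale measure, a gain with integrable negative part has mean zero (Föllmer and Schied, 2016, Theorem 5.14). So the density in (b) lies in $D_f$, and the second half of the proof of Theorem 12 gives (a).

The last assertion is Proposition 9 with $\mathcal G=\mathcal F_{T-1}\vee\sigma(S_T)$. □

**Remark 3.** For $T=1$ the equivalence of (a) and (b) is due to Herdegen and Khan (2022). Theorem 12 also covers finitely many dates and assets with proportional transaction costs under robust no-arbitrage, because the attainable portfolios then form a cone that is closed in probability (Schachermayer, 2004).

## 7. A numerical example

The failure described in Theorem 8 already occurs with a simple bid–ask spread. Let $\Omega=(0,1)$ with Lebesgue measure, and take
$$Y=L^p,\qquad\pi(y)=\max\{\mathbb E(y),\mathbb E(2\omega y)\},\qquad g(\omega)=\omega.$$
This market is closed. By (L3), it has no good deals for any risk function satisfying Assumption 2.

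Take first $p=1$ and $\rho=CVaR_{2/3}$. Then
$$D_f=\{1+\lambda(2\omega-1);\ 0\le\lambda\le1/2\},$$
and the dual objective is $1/2+\lambda/6$. Thus $\pi_\rho(g)=7/12$ and $z^*=1/2+\omega$.

Since $0<z^*<3/2$ almost surely, (1) and (3) force $y^*-g$ to be constant, and then $y^*=\omega-7/12$. But this pay-off costs $1/12$, so it is not in $C$. There is no optimal hedge, although $z=1$ is an *SDF* lying strictly between the bounds $0$ and $3/2$.

Take now $p=2$ and $\rho(x)=\|x-\mathbb E(x)\|_2/\sqrt{12}-\mathbb E(x)$. The set $D_f$ is unchanged, so every square integrable claim keeps its price. By Theorem 4 and Proposition 10, each of these claims now has an optimal hedge. For $g$ one may take $y^*=0$, since $\rho(-g)=1/12+1/2=7/12$. Existence of optimal hedges therefore cannot be read off the extended prices.

## 8. Conclusions

Under Assumption 1, absence of good deals in a Fatou closed market with free disposal makes the optimality conditions of Balbás et al. (2010) solvable for every claim. It also provides a strictly positive *SDF* and a linear bound on the losses of the optimal hedges.

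For nonlinear law invariant risk functions on atomless spaces, the existence statement holds in all those markets exactly when $A+L^0_+$ is closed in probability. The Standard Deviation in $L^2$ and the *CVaR* in $L^1$ pass this test. The semi-deviations, the Dual Power Transform and the Wang measure do not. Without law invariance we have proved sufficiency only.
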